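\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\sph}{\Omega_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The exact range of the Jarque--Bera statistic:\\
a proof by one change of basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Put the standardised observations of a sample on the diagonal
of a matrix, and pass to an orthonormal basis that begins with the
constant vector and the residual direction. Skewness is then one entry
of the matrix, and kurtosis is the squared length of one column. We show
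that the range theorem of \citet{Lawford2026} for the Jarque--Bera
statistic $\JB_n$ follows because the trace and the Frobenius norm do not
change. First, this gives the maximum
$n\{(n-2)^4+4(n-1)^2\}/\{24(n-1)^2\}$ for all $n\ge3$ without appeal to
any known bound on sample moments. Second, it gives the minimum
$n(6-n)^2/96$ for $3\le n\le6$ in one calculation, which replaces
separate arguments for $n=3$, $4$ and $5$. For larger $n$ the minimum is
zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take $n\ge3$ real observations, not all equal, and standardise them to
$z_1,\dots,z_n$ with $\sum z_i=0$ and $\sum z_i^2=n$. Their skewness is
$S=n^{-1}\sum z_i^3$ and their kurtosis is $K=n^{-1}\sum z_i^4$. The
normality test of \citet{JB1987} compares
\begin{equation}\label{eq:JB}
\JB_n=\frac n{24}\bigl\{4S^2+(K-3)^2\bigr\}
\end{equation}
with a $\chi^2_2$ quantile. \citet[Theorem~1]{Lawford2026} found the
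least and greatest values of $\JB_n$ for every $n$, and deduced that the
$5\%$ test cannot reject with six or fewer observations. This note gives
a simpler, self-contained proof of the whole of that theorem
(Theorem~\ref{thm:range}).

The proof uses a single object, the matrix $\diag(z_1,\dots,z_n)$. In a
suitable basis its second column, its trace and its norm give three
identities for $S$ and $K$ (Lemma~\ref{lem:block}), and each end of the
range is a few lines from these. The extremal samples can be recovered
as eigenvalues (Proposition~\ref{prop:equality}).

Inequalities for $S$ and $K$ go back to \citet{Pearson1916}, who gave
$K\ge1+S^2$. The sharp bound on $|S|$ is due to \citet{Wilkins1944}, who
used Lagrange multipliers, and the sharp bound on $K$ to
\citet{Dalen1987}. \citet{SharmaBhandari2015} deduced both from Pearson's
inequality and a complementary one. They proved the latter by
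differentiating a real-rooted polynomial down to a quartic, passing to
the reciprocal polynomial, differentiating again, and translating a
discriminant into moments by Newton's identities. The bound on $K$ is
also known in the geometry of hypersurfaces \citep{CaseTyrrell2023},
where it expresses the non-negativity of the squared norm of the Weyl
tensor \citep[see][]{DamenoTyrrell2026}. For the maximum of $\JB_n$,
\citet{Lawford2026} combines Pearson's inequality with Dal\'en's theorem,
which he quotes. For the positive minima he uses three methods: a
trigonometric parametrisation when $n=3$; the exact support of $(S,K)$,
found from a quartic discriminant, and a Lagrange elimination on its
boundary when $n=4$; and the quoted Sharma--Bhandari inequality, with two
cases, when $n=5$.

Our contribution is to replace all of these inputs by one lemma, and to
treat the small sample sizes together. The linear algebra itself is
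familiar. The basis comes from the first two steps in constructing the
Jacobi matrix of the empirical distribution
\citep[cf.][]{GolubWelsch1969}. Compressions of a diagonal matrix to the
complement of the constant vector were used by \citet{Pereira2003} and
\citet{Malamud2005} to study critical points of polynomials. Bounding the
norm of a remaining block by its trace is a standard step, found for
example in \citet[Lemma~2.1]{Sarsa2020}. Two short steps are taken from
\citet{Lawford2026}: rewriting $\JB_n$ in terms of $(K-1)^2$, and using
symmetric samples to reach zero when $n\ge6$.

\section{Matrix representation and the range of $\JB_n$}\label{sec:range}

The residual direction $u=z/\sqrt n$ ranges over the sphere
$\sph=\{u\in\R^n:\mathbf 1'u=0,\ \|u\|=1\}$, and we regard $S$, $K$ and
$\JB_n$ as functions on $\sph$. For a vector or a matrix, $\|\cdot\|^2$
is the sum of the squared entries. Put $A_n=(n-2)/\sqrt{n-1}$. A
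\emph{single-outlier direction} is a coordinate permutation of
$\pm\{n(n-1)\}^{-1/2}(n-1,-1,\dots,-1)'$, and a \emph{single-pair
direction} is a coordinate permutation of $2^{-1/2}(1,-1,0,\dots,0)'$.

\begin{lemma}\label{lem:block}
The matrix $D=\diag(z_1,\dots,z_n)$ is orthogonally similar to
\[
T=\begin{pmatrix}0&1&0\\ 1&S&b'\\ 0&b&C\end{pmatrix},
\]
where $b\in\R^{n-2}$, $C$ is symmetric of order $n-2$, and
\begin{equation}\label{eq:three}
K=1+S^2+\|b\|^2,\qquad \tr C=-S,\qquad
S^2+2\|b\|^2+\|C\|^2=n-2 .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $e=\mathbf 1/\sqrt n$ and $u$ are orthonormal. Let $Q$ be an
orthogonal matrix with these as its first two columns, and put $T=Q'DQ$.
This matrix is symmetric, and it has the stated form because $De=u$ and
$u'Du=S$. Its second column has squared length $\|Du\|^2=K$, its trace is
$\tr D=0$, and $\|T\|^2=\|D\|^2=n$. These are the three identities.
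\end{proof}

\begin{theorem}[Range of $\JB_n$; \citealp{Lawford2026}]\label{thm:range}
Let $n\ge3$. The greatest value of $\JB_n$ on $\sph$ is
\[
J_n^+=\frac n{24}\bigl(A_n^4+4\bigr)
=\frac{n\{(n-2)^4+4(n-1)^2\}}{24(n-1)^2},
\]
and every single-outlier direction attains it. The least value is
$J_n^-=n(6-n)^2/96$ for $n\le6$, and $J_n^-=0$ for $n\ge6$. In particular
$J_3^-=9/32$, $J_4^-=1/6$ and $J_5^-=5/96$.
\end{theorem}

\begin{proof}
\emph{Maximum.} The $n-2$ diagonal entries of $C$ sum to $-S$, so
$\|C\|^2\ge S^2/(n-2)$ by the Cauchy--Schwarz inequality. Since
$2\ge(n-1)/(n-2)$, the identities \eqref{eq:three} give
\[
n-2\ \ge\ \frac{n-1}{n-2}\bigl(S^2+\|b\|^2\bigr)=\frac{n-1}{n-2}\,(K-1).
\]
Thus $0\le K-1\le A_n^2$. Substituting $S^2=K-1-\|b\|^2$ in
\eqref{eq:JB},
\begin{equation}\label{eq:upper}
\frac{24}n\,\JB_n=(K-1)^2+4-4\|b\|^2\le A_n^4+4 .
\end{equation}
At a single-outlier direction, up to an overall sign, each $z_i$ is
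$\sqrt{n-1}$ or $-1/\sqrt{n-1}$, so $z_i^2=A_nz_i+1$. Multiplying by
$z_i$ and by $z_i^2$ and averaging gives $S=A_n$ and $K=A_n^2+1$. Hence
$b=0$, and equality holds in \eqref{eq:upper}.

\emph{Minimum for $n\le6$.} Eliminating $\|b\|^2$ from \eqref{eq:three}
gives
\begin{equation}\label{eq:C}
n-2K+S^2=\|C\|^2\ge0 .
\end{equation}
So $3-K\ge d-S^2/2$, where $d=3-n/2\in[0,\frac32]$. Using
$x^2\ge2dx-d^2$ with $x=3-K$,
\begin{equation}\label{eq:lower}
\frac{24}n\,\JB_n\ge4S^2+2d\bigl(d-\tfrac12S^2\bigr)-d^2
=d^2+(4-d)S^2\ge d^2 .
\end{equation}
A single-pair direction has $S=0$ and $K=n/2$, and so gives equality.
Therefore $J_n^-=nd^2/24=n(6-n)^2/96$.

\emph{Minimum for $n\ge6$.} Consider the sample $(1,-1,t,-t,\dots,t,-t)$
of $m=\lfloor n/2\rfloor$ pairs, with a zero appended if $n$ is odd. Its
skewness is zero. As $t$ goes from $0$ to $1$, its kurtosis moves
continuously from $n/2\ge3$ to $n/(2m)<3$. For some $t$ it equals $3$,
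and there $\JB_n=0$.
\end{proof}

The consequence for testing follows just as in \citet{Lawford2026}.

\begin{corollary}[Size zero]\label{cor:size}
Under independent normal sampling, the $\chi^2_2$ tests based on $\JB_n$
at levels $10\%$ and $5\%$ reject with probability zero precisely when
$n\le6$. At level $1\%$ this happens precisely when $n\le7$.
\end{corollary}

\begin{proof}
The set of non-constant samples with $\JB_n>c$ is open in $\R^n$. It
therefore has Gaussian probability zero exactly when it is empty, that
is, when $J_n^+\le c$. The sequence $J_n^+$ is increasing, with
$J_6^+=3.56$, $J_7^+\approx6.23$ and $J_8^+\approx10.15$, while the three
critical values are approximately $4.61$, $5.99$ and $9.21$.
\end{proof}

The next result is not needed for Theorem~\ref{thm:range}, but it comes
at little cost, because the eigenvalues of $T$ are the $z_i$. Its first
assertion is part of \citet[Proposition~2]{Lawford2026}, and the
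minimisers for $n=4$ are listed in Proposition~5 of that paper.

\begin{proposition}[Extremal samples]\label{prop:equality}
Only single-outlier directions attain $J_n^+$. For $3\le n\le6$, only
single-pair directions attain $J_n^-$.
\end{proposition}

\begin{proof}
Equality in \eqref{eq:upper} forces $b=0$ and $S^2=K-1=A_n^2$. Replacing
$u$ by $-u$ if necessary, take $S=A_n$. Then
$\|C\|^2=n-2-A_n^2=S^2/(n-2)$. This is the equality case of the
Cauchy--Schwarz step, so $C=-(n-1)^{-1/2}I$. The leading $2\times2$ block
of $T$ has characteristic polynomial $x^2-A_nx-1$. The eigenvalues of $T$
are therefore $(n-1)^{1/2}$, once, and $-(n-1)^{-1/2}$, with multiplicity
$n-1$.

Equality throughout \eqref{eq:lower} forces $S=0$ and $3-K=d$, so $C=0$
by \eqref{eq:C}. All non-zero entries of $T$ then lie in its second row
or second column, and its rank is at most two. Hence at most two of the
$z_i$ are non-zero. They sum to zero, so $u$ is a single-pair direction.
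\end{proof}

\section{Discussion}\label{sec:discussion}

Lemma~\ref{lem:block} shows why no earlier moment bound had to be quoted.
Pearson's inequality is the statement $\|b\|^2\ge0$. By \eqref{eq:C}, the
inequality of \citet{SharmaBhandari2015},
\[
K\le\frac n2+\frac{n-3}{2(n-2)}\,S^2,
\]
is the statement $(\tr C)^2\le(n-2)\|C\|^2$. The bounds of Wilkins and
Dal\'en are the chain $S^2\le K-1\le A_n^2$. For the minimum, the trivial
bound $\|C\|^2\ge0$ is already enough. In particular, the value
$J_4^-=1/6$ requires no knowledge of the discriminant curve that bounds
the support of $(S,K)$.

The argument concerns the values that $\JB_n$ can take, and normality
enters only in Corollary~\ref{cor:size}. The distribution of $\JB_n$
within its range, for which \citet{Lawford2026} also gives tail and
density formulae, is a separate question and is not treated here.

{\small
\begin{thebibliography}{99}

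\bibitem[Case and Tyrrell(2023)]{CaseTyrrell2023}
J.~S. Case and A.~J. Tyrrell. A sharp inequality for trace-free matrices
with applications to hypersurfaces. arXiv:2305.03861, 2023.

\bibitem[Dal\'en(1987)]{Dalen1987}
J.~Dal\'en. Algebraic bounds on standardized sample moments.
\emph{Statistics \& Probability Letters}, 5:329--331, 1987.

\bibitem[Dameno and Tyrrell(2026)]{DamenoTyrrell2026}
D.~Dameno and A.~J. Tyrrell. Topological and rigidity results for
four-dimensional hypersurfaces in space forms. arXiv:2603.03775, 2026.

\bibitem[Golub and Welsch(1969)]{GolubWelsch1969}
G.~H. Golub and J.~H. Welsch. Calculation of Gauss quadrature rules.
\emph{Mathematics of Computation}, 23:221--230, 1969.

\bibitem[Jarque and Bera(1987)]{JB1987}
C.~M. Jarque and A.~K. Bera. A test for normality of observations and
regression residuals. \emph{International Statistical Review},
55:163--172, 1987.

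\bibitem[Lawford(2026)]{Lawford2026}
S.~Lawford. Exact finite-sample geometry of the Jarque--Bera statistic:
support, discriminants and elliptic integrals. arXiv:2609.29976, 2026.

\bibitem[Malamud(2005)]{Malamud2005}
S.~M. Malamud. Inverse spectral problem for normal matrices and the
Gauss--Lucas theorem. \emph{Transactions of the American Mathematical
Society}, 357:4043--4064, 2005.

\bibitem[Pearson(1916)]{Pearson1916}
K.~Pearson. Mathematical contributions to the theory of evolution, XIX:
second supplement to a memoir on skew variation. \emph{Philosophical
Transactions of the Royal Society A}, 216:429--457, 1916.

\bibitem[Pereira(2003)]{Pereira2003}
R.~Pereira. Differentiators and the geometry of polynomials.
\emph{Journal of Mathematical Analysis and Applications}, 285:336--348,
2003.

\bibitem[Sarsa(2020)]{Sarsa2020}
S.~Sarsa. Note on an elementary inequality and its application to the
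regularity of $p$-harmonic functions. arXiv:2009.10102, 2020.

\bibitem[Sharma and Bhandari(2015)]{SharmaBhandari2015}
R.~Sharma and R.~Bhandari. Skewness, kurtosis and Newton's inequality.
\emph{Rocky Mountain Journal of Mathematics}, 45:1639--1643, 2015.
arXiv:1309.2896.

\bibitem[Wilkins(1944)]{Wilkins1944}
J.~E. Wilkins. A note on skewness and kurtosis. \emph{Annals of
Mathematical Statistics}, 15:333--335, 1944.

\end{thebibliography}
}

\end{document}
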